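# Fundamental limits for arbitrary witness classes: local entropy is tight up to logarithms in convex models with bounded densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical cost of learning when error is measured by a class of witness functions, as it is for weighted conformal coverage and weak calibration. First, we consider any convex model whose densities have a common integrable envelope, and any seminorm loss that is bounded on the model. We show that the minimax risk equals the largest of $O(\log n)$ local entropy numbers, up to factors polylogarithmic in the sample size $n$ and the mass of the envelope. Convexity cannot be dropped, and one logarithm is necessary. Then, for a known covariate distribution, we obtain the minimax weighted calibration error, up to logarithmic factors, for every convex class of regression functions and every bounded witness class. If the regression class is centrally symmetric and bounded away from $0$ and $1$, matching empirical moments against surrogate witnesses is optimal within $O(\log n)$. Finally, for convex classes of score densities with values in $[\frac12,\frac32]$, we give corresponding bounds on weighted coverage. These hold up to an explicit second-order remainder, and the lower bound applies to sets of any shape that approximate the oracle quantile set.

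**Keywords:** Minimax Rates, Local Entropy, Calibration, Multiaccuracy, Conformal Prediction

## 1. Introduction

Guarantees in predictive inference often require a residual to be small on average under every reweighting of the covariates from some class. For a class $\mathcal W$ of such *witness functions*, write

$$\|g\|_{\mathcal W}:=\sup_{w\in\mathcal W}\big|\mathbb E[w(X)g(X)]\big|.$$

The weighted coverage error of a prediction set $C$ (Gibbs et al., 2023) is this seminorm applied to the function $x\mapsto\mathbb P(Y\in C(x)\mid X=x)-(1-\alpha)$. The weighted calibration error of a binary predictor $g$ is the same seminorm applied to $\mathbb E[Y\mid X]-g(X)$.

Areces et al. (2024) proved lower bounds for problems of this kind in terms of the VC dimension $d$ of $\mathcal W$. In particular, they showed that the worst-case weighted coverage error of quantile sets is at least of order $\sqrt{d/n}$. They also observed that arguments based on VC dimension may be too restrictive. Indeed, VC dimension is infinite for many natural witness classes, and it ignores both the covariate distribution and anything known about the conditional law of $Y$. One would like a rule that takes a model and a witness class and returns the minimax rate.

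Classical theory supplies such a rule at two extremes. For a single witness and a convex model, the rate is a modulus of continuity (Donoho and Liu, 1991). When the loss is comparable to Hellinger distance, the rate solves an entropy equation (Le Cam, 1973; Birgé, 1983). Most witness classes lie between these extremes.

We give a rule for the whole range. Take a Hellinger ball of squared radius $2^k/n$ in the model, and split it into $2^{2^k}$ pieces that are as small as possible in the seminorm of the loss. Let $\omega_k(n)$ be the resulting diameter for the worst such ball. For convex models with likelihood ratios bounded by a constant, we prove

$$\max_{k\le\lceil\log_2 2n\rceil}\omega_k(n)\ \lesssim\ \text{minimax risk}\ \lesssim\ (\log en)^{3/2}\max_{k\le\lceil\log_2 2n\rceil}\omega_k(n).$$

The left inequality is the usual local packing argument. Our main contribution is the right inequality, which has no dependence on dimension and assumes nothing about the geometry of the seminorm. It implies that in these models no lower bound technique can improve on local packing by more than a polylogarithmic factor.

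### 1.1. Organization

Section 2 treats general convex models. Sections 2.1 and 2.2 cover related work and definitions, Sections 2.3 and 2.4 give the lower and upper bounds, and Section 2.5 shows what cannot be improved. Section 3 specializes to calibration and constructs a near-optimal procedure for symmetric models. Section 4 treats conformal prediction. All proofs are in the Appendix.

## 2. Estimation in an arbitrary seminorm

### 2.1. Overview

The entropy theory of Le Cam (1973), Birgé (1983) and Yang and Barron (1999) applies when the loss is comparable to the statistical distance between distributions. The same is true of the characterization for convex Gaussian sequence models by Neykov (2023). The modulus theory of Donoho and Liu (1991), developed further by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019), allows the two distances to differ but concerns one real-valued functional.

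For general seminorms, upper bounds come from minimum distance estimators (Yatracos, 1985) and polyhedral estimators (Juditsky and Nemirovski, 2020). Matching bounds are known for particular geometries, such as Besov models with Besov witnesses (Uppal et al., 2019). Treating $M$ witnesses one at a time and taking a union bound loses a factor $\sqrt{\log M}$, which is polynomial in $n$ for nonparametric classes. We know of no earlier result that determines the rate up to polylogarithmic factors in $n$ for arbitrary convex models and seminorms.

Our upper bound draws on three earlier ideas. The first is the chain rule argument showing that conditioning on a few observations weakens dependence (Yang and Barron, 1999; Raghavendra and Tan, 2012). The second is compression of the parameter in the analysis of posterior sampling (Dong and Van Roy, 2018). The third is chaining with mutual information (Asadi et al., 2018).

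### 2.2. Formal problem definitions

Let $\Theta$ be a nonempty subset of a real vector space, bounded in a seminorm $\|\cdot\|$. Each $\theta\in\Theta$ indexes a distribution $P_\theta$ with density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. We call this a *convex model* if $\Theta$ is convex and $\theta\mapsto p_\theta$ is affine. Given $Z_1,\dots,Z_n$ drawn i.i.d. from $P_\theta$, the minimax risk is

$$\mathfrak M_n:=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|.$$

Estimators may be randomized and may take values outside $\Theta$.

Write $d_{\rm hel}^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\mu\le2$, and define the local models

$$\Theta(\theta_0,r):=\{\theta\in\Theta: d_{\rm hel}^2(\theta,\theta_0)\le r\}.$$

Let $N_0=1$, and let $N_k=2^{2^k}$ for $k\ge1$. The entropy number $e_k(A)$ is the infimum of all $\epsilon$ such that $A$ is a union of at most $N_k$ sets of $\|\cdot\|$-diameter at most $\epsilon$. For real $m>0$, the *local entropy numbers* and their maximum are

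$$\omega_k(m):=\sup_{\theta_0\in\Theta}e_k\big(\Theta(\theta_0,2^k/m)\big),\qquad \omega_n^\star:=\max_{0\le k\le L}\omega_k(n),\qquad L:=\lceil\log_2 2n\rceil. \tag{1}$$

Thus $\omega_0$ is a Hellinger modulus of continuity, while $\omega_L(n)=e_L(\Theta)$ is a global entropy number.

We use two boundedness conditions, of which the second is weaker.

- **(R)** For all $\theta,\theta'\in\Theta$, $p_\theta\le Bp_{\theta'}$.
- **(E)** There is a probability density $p_*$ with $p_\theta\le Bp_*$ for all $\theta\in\Theta$.

Unless stated otherwise, $c,C,c_1,c_2$ are positive numerical constants.

### 2.3. Minimax lower bound

The methods of Le Cam and Fano give the following bound.

**Theorem 1** *In a convex model, $\mathfrak M_n\ge c\,\omega_n^\star/\log(eB)$ under (R), and $\mathfrak M_n\ge c\,\omega_n^\star/\log(eBn)$ under (E).*

**Proof** See Appendix A.2. ■

### 2.4. A corresponding upper bound

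Our main theorem requires neither boundedness condition.

**Theorem 2** *Consider any convex model, and let $n_0,\dots,n_L$ be positive reals with sum at most $n$. There is a nonrandomized estimator $\hat\theta$ with values in $\Theta$ such that*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|\le C\sum_{k=0}^L\omega_k(n_k).$$

**Proof** See Appendix A.3. ■

The proof bounds the distance between two independent posterior draws $\theta$ and $\theta'$. We replace both by their conditional means given part of the data and a short description $U$ of the pair. Convexity keeps these means inside the model.

If $U$ has about $2^{k+1}$ bits, then after at most $n_k$ further observations both means lie, on average, in a common Hellinger ball of squared radius about $2^k/n_k$. Splitting that ball gives a description half as long, at a cost of order $\omega_k(n_k)$ in the seminorm. Revealing observations can only increase the expected distance between the two means. The costs therefore add across the $L$ halvings instead of compounding.

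**Corollary 3** *Every convex model satisfies $\mathfrak M_n\le C\big(\sum_{k\le L}\omega_k(n)^{1/2}\big)^2$. Under (R), it also satisfies $\mathfrak M_n\le C\sqrt B\big(\sum_{k\le L}\omega_k(n)^{2/3}\big)^{3/2}$. Consequently,*

$$\frac{c\,\omega_n^\star}{\log(eB)}\le\mathfrak M_n\le C\sqrt B\,(\log en)^{3/2}\,\omega_n^\star\qquad\text{under (R)},$$

$$\frac{c\,\omega_n^\star}{\log(eBn)}\le\mathfrak M_n\le C(\log en)^2\,\omega_n^\star\qquad\text{under (E)}.$$

**Proof** See Appendix A.4. ■

The logarithms in the upper bounds disappear whenever $\omega_k(n)$ decays geometrically on both sides of its maximum. For example, if the seminorm is the absolute value of one linear functional, then $\omega_k(n)\le2^k\omega_0(n)/N_k$. This recovers the modulus bound $\mathfrak M_n\le C\omega_0(n)$.

### 2.5. Convexity and a logarithm are necessary

**Proposition 4** *For each $n>64$ the following hold.*

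*(i) Some centrally symmetric convex model satisfies (R) with $B=3$ and has $\mathfrak M_n\ge c\,\omega_n^\star\log n>0$.*

*(ii) Some nonconvex model satisfies (R) with $B=3$, has diameter $1/4$, and has $\omega_n^\star=0$ and $\mathfrak M_n\ge3/32$.*

**Proof** See Appendix B.4. ■

Part (ii) uses the mixture construction behind the calibration lower bound of Areces et al. (2024, Theorem 4). Mixtures can therefore be arbitrarily stronger than local packings without convexity. Corollary 3 limits their advantage when convexity holds.

## 3. Calibration

### 3.1. Overview

Let $X\sim Q$ with $Q$ known, and let $Y\in\{0,1\}$ have regression function $\eta(x)=\mathbb E[Y\mid X=x]$. We assume that $\eta$ belongs to a convex class $\mathcal H$ of $[0,1]$-valued functions and that $\mathcal W$ is bounded in $L^1(Q)$. We want a predictor $g$ with small weighted calibration error

$$\mathrm{CE}(g,\mathcal W):=\sup_{w\in\mathcal W}\big|\mathbb E[w(X)(Y-g(X))]\big|=\|\eta-g\|_{\mathcal W}.$$

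This is also called multiaccuracy error (Hébert-Johnson et al., 2018). When $X$ is the score of an existing classifier, the task is recalibration against witnesses of that score. Our task is to make this error small, whereas Areces et al. (2024) estimate its value for a given predictor.

The closest earlier result is due to Hu et al. (2022). For known $Q$ and arbitrary $\mathcal H$, they bound the sample complexity above and below by global metric entropy. Their two bounds differ by a polynomial in $1/\epsilon$, so they do not determine the rate. Hu and Peale (2023) treat the distribution-free problem through a mutual fat-shattering dimension. Noarov and Roth (2026) give deterministic predictors from $\widetilde O(\epsilon^{-2}\log|\mathcal W|)$ samples without assumptions on $\eta$, even for tests that depend on the prediction. Our aim is the rate for each individual triple $(Q,\mathcal H,\mathcal W)$.

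### 3.2. Minimax rates for every witness class

With $\Theta=\mathcal H$ and $\|\cdot\|=\|\cdot\|_{\mathcal W}$, the problem is a convex model, and $\mathfrak M_n$ is the minimax calibration error. To express the result as a sample complexity, define

$$\mathsf N(\epsilon):=\sup_F\ \frac{\log|F|}{\max_{\eta,\eta'\in F}\|\eta-\eta'\|^2_{L^2(Q)}}.$$

The supremum runs over finite sets $F\subseteq\mathcal H$ with $|F|\ge2$ whose elements are pairwise more than $\epsilon$ apart in $\|\cdot\|_{\mathcal W}$. It is zero if there is no such set.

**Corollary 5** *For every $Q$, every convex $\mathcal H$, and every $\mathcal W$ bounded in $L^1(Q)$:*

*(i) $c\,\omega_n^\star/\log(en)\le\mathfrak M_n\le C(\log en)^2\omega_n^\star$.*

*(ii) If $n\ge6(L+1)\mathsf N(\epsilon)$, then $\mathfrak M_n\le C(L+1)\epsilon$.*

*(iii) If all $\eta\in\mathcal H$ take values in $[\kappa,1-\kappa]$ with $\kappa>0$, and $n<\kappa\,\mathsf N(\epsilon)/20$, then $\mathfrak M_n\ge\epsilon/8$.*

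**Proof** See Appendix B.1. ■

Global metric entropy keeps only the numerator of $\mathsf N(\epsilon)$. For convex classes bounded away from $0$ and $1$, including the denominator reduces the polynomial gap to one logarithm in sample size and one in accuracy.

### 3.3. Surrogate witnesses for symmetric models

The estimator of Theorem 2 comes from a minimax theorem. A more concrete procedure suffices when $\mathcal H=f+\mathcal G$ for a base predictor $f$ and a convex class $\mathcal G=-\mathcal G$ of corrections.

Given a finite class $\mathcal V$ of bounded functions, let $\hat g\in\mathcal G$ approximately minimize

$$\max_{v\in\mathcal V}\Big|\frac1n\sum_{i=1}^nv(X_i)(Y_i-f(X_i))-\mathbb E_Q[v\hat g]\Big|, \tag{2}$$

and output $f+\hat g$. This is a polyhedral estimator in the sense of Juditsky and Nemirovski (2020). Its error depends on the Rademacher complexity of $\mathcal V$ and on how much $\mathcal V$ misses:

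$$\mathfrak R_n(\mathcal V):=\mathbb E\max_{v\in\mathcal V}\Big|\frac1n\sum_{i=1}^n\sigma_iv(X_i)\Big|,\qquad b(\mathcal V):=\sup_{g\in\mathcal G}\big(\|g\|_{\mathcal W}-\|g\|_{\mathcal V}\big).$$

Here the $\sigma_i$ are independent random signs. Let $\Gamma_n:=\inf_{\mathcal V}\{\mathfrak R_n(\mathcal V)+b(\mathcal V)\}$.

**Theorem 6** *Let $\mathcal H=f+\mathcal G$ with $\mathcal G=-\mathcal G$ convex, and suppose that all $\eta\in\mathcal H$ take values in $[\kappa,1-\kappa]$ with $\kappa>0$. The estimator (2) has risk at most $4\mathfrak R_n(\mathcal V)+2b(\mathcal V)$ plus its optimization error. Moreover,*

$$\tfrac14\mathfrak M_n\le\Gamma_n\le\frac C{\sqrt\kappa}\sum_{k=0}^L\omega_k(n)\le C_\kappa\log(en)\,\mathfrak M_n,$$

*where $C_\kappa$ depends only on $\kappa$.*

**Proof** See Appendix B.2. ■

Up to one logarithm, the entire benefit of a symmetric convex model therefore comes from replacing the witnesses by simpler ones. The example in Proposition 4(i) is of this type with $\kappa=1/4$. Hence for these models the worst ratio $\mathfrak M_n/\omega_n^\star$ has order exactly $\log n$.

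Our construction of $\mathcal V$ separates convex cells from Euclidean balls. A related device appears in work on entropy duality (Artstein et al., 2004).

### 3.4. An example with infinite VC dimension

The preceding results tell us to look for a packing on one side and a surrogate class on the other. We illustrate this for calibration on all convex subpopulations.

**Proposition 7** *Let $Q$ be uniform on $[0,1]^D$ with $D\ge2$. Let $\mathcal H$ consist of the $1$-Lipschitz functions with values in $[\frac14,\frac34]$, and let $\mathcal W$ consist of the indicators of closed convex sets. Then, for constants depending only on $D$ and all sufficiently large $n$,*

$$c_Dn^{-a}\le\mathfrak M_n\le C_Dn^{-a}\log n,\qquad a=\min\Big\{\frac12,\ \frac4{D+5},\ \frac3{D+2}\Big\}.$$

**Proof** See Appendix B.3. ■

The exponent changes form at $D=3$ and again at $D=7$. For $D\ge4$ the rate is polynomially faster than both the $L^1$ estimation rate $n^{-1/(D+2)}$ and the rate $n^{-2/(D+1)}$ for uniform convergence over convex sets (Kur et al., 2019).

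## 4. Conformal prediction

### 4.1. Overview

For finite-dimensional linear witness classes, Areces et al. (2024) and Duchi (2025) bound the sample-conditional coverage error of quantile regression. Areces et al. also ask whether sets more general than score thresholds can do better, and they show that intervals of scores do not improve the rate. Some restriction is needed, because finely interleaved sets can have accurate coverage while conveying no information (Liang et al., 2026; Ohn, 2026). We allow sets of any shape, and restrict only their distance from the oracle set.

Let $X\sim Q$ with $Q$ known, and suppose that $|w|\le1$ for all $w\in\mathcal W$. The score $S\in[0,1]$ has conditional density $p(s\mid x)$ in a convex class $\mathcal P$ of densities with values in $[\frac12,\frac32]$. Let $\nu=Q\times\mathrm{Leb}$.

A prediction set is a measurable $A\subseteq\mathcal X\times[0,1]$. For a function $u(s\mid x)$, let $u[A]$ denote the function $x\mapsto\int\mathbf 1\{(x,s)\in A\}u(s\mid x)\,ds$. The weighted coverage error is

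$$D_{\mathcal W}(A;p):=\big\|p[A]-(1-\alpha)\big\|_{\mathcal W}.$$

The oracle set is $A_p=\{(x,s):s\le q_p(x)\}$, where $q_p$ is the conditional $1-\alpha$ quantile.

### 4.2. Minimax bounds beyond quantile sets

Coverage error is not a seminorm of the estimation error, so we linearize it around a pilot estimate. Let $\rho$ be such that some estimator $\tilde p$, based on $n$ observations and taking countably many values in $\mathcal P$, satisfies

$$\sup_{p\in\mathcal P}\mathbb P_p\big(\|\tilde p-p\|_{L^2(\nu)}>\rho\big)\le1/n.$$

For $p_0\in\mathcal P$, consider the convex model $\mathcal P_{p_0}=\{p\in\mathcal P:\|p-p_0\|_{L^2(\nu)}\le\rho\}$ with the seminorm $\|u\|_{p_0}=\|u[A_{p_0}]\|_{\mathcal W}$. Let $\bar\omega_n$ be the supremum over $p_0$ of the quantity $\omega_n^\star$ for this model.

**Theorem 8** *In this setting, with $2n$ observations, the following hold.*

*(i) There is a set $\hat A=\{(x,s):s\le\hat q(x)\}$ such that, for all $p\in\mathcal P$, we have $\mathbb E_p\,\nu(\hat A\triangle A_p)\le2\rho+1/n$ and*

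$$\mathbb E_pD_{\mathcal W}(\hat A;p)\le c_1(\log en)^{3/2}\,\bar\omega_n+2\rho^{3/2}+1/n.$$

*(ii) Every set-valued procedure with $\sup_{p\in\mathcal P}\mathbb E_p\,\nu(\hat A\triangle A_p)\le\tau$ satisfies*

$$\sup_{p\in\mathcal P}\mathbb E_pD_{\mathcal W}(\hat A;p)\ge c_2\,\bar\omega_n-\rho\sqrt{\tau+\rho}.$$

**Proof** See Appendix C. ■

Suppose that $\rho\ge1/n$ and that $\rho^{3/2}+1/n=o(\bar\omega_n)$. Then thresholds are optimal, within a factor $O((\log n)^{3/2})$, among all procedures that approximate the oracle set to accuracy $O(\rho)$. When the remainder dominates, the theorem does not determine the rate.

## 5. Discussion

Local entropy numbers determine minimax rates, up to logarithmic factors, for all bounded seminorm losses in convex models with an integrable envelope. Several questions remain.

First, under (R) with fixed $B\ge3$, the worst ratio $\mathfrak M_n/\omega_n^\star$ lies between orders $\log n$ and $(\log n)^{3/2}$. The extra square root comes from using different observations at different scales, and we do not know whether it is necessary. Our results also make no claim about computation.

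Second, the applications assume a known covariate distribution. If $Q$ and $\eta$ both vary, the set of joint laws is generally not convex, and Proposition 4(ii) shows that nonconvex models can behave differently.

Finally, it would be valuable to remove the remainder in Theorem 8. This seems to require a version of Theorem 2 in which the seminorm depends on the estimate.

## Appendix A. Deferred proofs for convex models

### A.1. Preliminaries

We use the standard inequalities $d_{\rm hel}^2\le D_{\rm kl}$ and $\|P^n-P'^n\|_{\rm TV}\le\sqrt n\,d_{\rm hel}(P,P')$. If $p\le Bp'$, then also (Birgé and Massart, 1998)

$$D_{\rm kl}(P\|P')\le(2+\log B)\,d^2_{\rm hel}(P,P'). \tag{3}$$

Le Cam's two-point bound states that

$$\mathfrak M_n\ge\tfrac12\|\theta-\theta'\|\big(1-\|P_\theta^n-P_{\theta'}^n\|_{\rm TV}\big). \tag{4}$$

Fano's bound states that if $M$ parameters are pairwise more than $\epsilon$ apart, and each satisfies $D_{\rm kl}(P_\theta\|\bar P)\le r$ for a common distribution $\bar P$, then

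$$\mathfrak M_n\ge\frac\epsilon2\Big(1-\frac{nr+\log2}{\log M}\Big). \tag{5}$$

**Fact 9** *(a) If $e_k(A)>2\epsilon$, then $A$ contains $N_k+1$ points that are pairwise more than $\epsilon$ apart. (b) A bounded convex set $A$ is a union of at most $N_k$ convex subsets of diameter at most $2e_k(A)$.*

**Proof** If (a) failed, a maximal separated set would give a cover by at most $N_k$ balls of radius $\epsilon$. For (b), taking convex hulls preserves diameter, which settles the case $e_k(A)>0$. If $e_k(A)=0$, then $A$ contains no segment of positive length, so its diameter is zero. ■

**Lemma 10** *In a convex model, let $\lambda\ge1$ and $\theta_\lambda=\theta_0+(\theta-\theta_0)/\lambda$. Then $d^2_{\rm hel}(\theta_\lambda,\theta_0)\le d^2_{\rm hel}(\theta,\theta_0)/\lambda$. Consequently, $\omega_k(m/\lambda)\le\lambda\,\omega_k(m)$. Under (R), we also have $\omega_k(m/\lambda)\le\sqrt{B\lambda}\,\omega_k(m)$.*

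**Proof** The first claim is convexity of the squared Hellinger distance. It shows that shrinking $\Theta(\theta_0,\lambda r)$ toward $\theta_0$ by the factor $\lambda$ gives a subset of $\Theta(\theta_0,r)$, which proves the second claim.

Under (R), write $p_\theta=(1+u)p_{\theta_0}$ with $1+u\le B$. For $u\ne0$,

$$\frac{(\sqrt{1+u/\lambda}-1)^2}{(\sqrt{1+u}-1)^2}=\frac1{\lambda^2}\left(\frac{\sqrt{1+u}+1}{\sqrt{1+u/\lambda}+1}\right)^2\le\frac B{\lambda^2}.$$

Shrinking by the factor $\sqrt{B\lambda}$ therefore divides the squared Hellinger distance by at least $\lambda$. ■

### A.2. Proof of Theorem 1

Fix $k$ and $\epsilon>0$ with $2\epsilon<\omega_k(n)$. By Fact 9(a), some set $\Theta(\theta_0,2^k/n)$ contains $N_k+1$ points that are pairwise more than $\epsilon$ apart. Shrink them toward $\theta_0$ by a factor $\lambda\ge1$. The resulting points $\theta_j$ are more than $\epsilon/\lambda$ apart and satisfy $d_{\rm hel}^2(\theta_j,\theta_0)\le2^k/(\lambda n)$.

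If $k=0$, take $\lambda=16$. The two product distributions have total variation distance at most $1/2$, so (4) gives $\mathfrak M_n\ge\epsilon/64$.

If $k\ge1$, it suffices to find $\bar P$ with $nD_{\rm kl}(P_{\theta_j}\|\bar P)\le2^k/6$ for all $j$. Indeed, (5) then gives

$$\mathfrak M_n\ge\frac\epsilon{2\lambda}\Big(1-\frac1{6\log2}-\frac12\Big)\ge\frac\epsilon{8\lambda}.$$

Under (R), take $\bar P=P_{\theta_0}$ and $\lambda=6(2+\log B)$, and apply (3).

Under (E), take $\bar p=(1-\gamma)p_{\theta_0}+\gamma p_*$ with $\gamma=1/(\lambda n)$. Then $p_{\theta_j}\le B\lambda n\,\bar p$ and $d^2_{\rm hel}(P_{\theta_0},\bar P)\le2\gamma$. The triangle inequality gives $d^2_{\rm hel}(P_{\theta_j},\bar P)\le4\cdot2^k\gamma$. By (3),

$$nD_{\rm kl}(P_{\theta_j}\|\bar P)\le4\big(2+\log(B\lambda n)\big)2^k/\lambda.$$

This is at most $2^k/6$ when $\lambda=C\log(eBn)$ and $C$ is large enough. ■

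### A.3. Proof of Theorem 2

We first bound the Bayes risk under an arbitrary finitely supported prior.

Draw $\theta$ from the prior, and draw $Z_1,\dots,Z_n$ i.i.d. from $P_\theta$. Then draw $\theta'$ from the posterior, conditionally independently of $\theta$ given the data. The pairs $(\theta,Z_{1:n})$ and $(\theta',Z_{1:n})$ have the same law.

Let $U$ be any random variable on this probability space with finitely many values. It may depend on $\theta$, $\theta'$ and all of the data. Define

$$\bar\theta_t=\mathbb E[\theta\mid Z_{1:t}]=\mathbb E[\theta'\mid Z_{1:t}],\qquad\theta_{U,t}=\mathbb E[\theta\mid U,Z_{1:t}],\qquad\theta'_{U,t}=\mathbb E[\theta'\mid U,Z_{1:t}].$$

These are finite convex combinations, so they belong to $\Theta$. Set

$$\Psi(U,t):=\mathbb E\|\theta_{U,t}-\theta'_{U,t}\|.$$

By Jensen's inequality,

$$\Psi(U,s)\le\Psi(U,t)\qquad\text{for }s\le t. \tag{6}$$

Write $\mathrm{Ent}$ for Shannon entropy in nats.

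**Lemma 11** *For every such $U$, $\ \sum_{t=0}^{n-1}\mathbb E\,d_{\rm hel}^2(\theta_{U,t},\bar\theta_t)\le4\,\mathrm{Ent}(U)$. The same bound holds for $\theta'_{U,t}$.*

**Proof** Let $R_t$ be the conditional law of $Z_{t+1}$ given $(U,Z_{1:t})$, and let $R_t^+$ be its conditional law given $(\theta,U,Z_{1:t})$. Since the model is affine, the law of $Z_{t+1}$ given $Z_{1:t}$ is $P_{\bar\theta_t}$. Its law given $(\theta,Z_{1:t})$ is $P_\theta$. Hence

$$\mathbb E D_{\rm kl}(R_t\|P_{\bar\theta_t})=I(U;Z_{t+1}\mid Z_{1:t}),\qquad\mathbb E D_{\rm kl}(R_t^+\|P_\theta)=I(U;Z_{t+1}\mid\theta,Z_{1:t}).$$

By the chain rule, each of these sums over $t$ to at most $\mathrm{Ent}(U)$.

Averaging the pair $(R_t^+,P_\theta)$ over $\theta$ given $(U,Z_{1:t})$ produces $(R_t,P_{\theta_{U,t}})$. Joint convexity of relative entropy therefore gives

$$\mathbb E D_{\rm kl}(R_t\|P_{\theta_{U,t}})\le\mathbb E D_{\rm kl}(R_t^+\|P_\theta).$$

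Finally, the Hellinger triangle inequality through $R_t$ gives

$$d_{\rm hel}^2(\theta_{U,t},\bar\theta_t)\le2D_{\rm kl}(R_t\|P_{\theta_{U,t}})+2D_{\rm kl}(R_t\|P_{\bar\theta_t}).$$

Taking expectations and summing proves the bound. The argument also applies to $\theta'$, because the observations are i.i.d. from $P_{\theta'}$ given $\theta'$. ■

We now construct variables $U_L,\dots,U_1$ with finitely many values, and deterministic times $0=t_L\le\dots\le t_0$. They will satisfy

$$\mathrm{Ent}(U_k)\le5\cdot2^k,\qquad t_k\le\sum_{j=k}^{L-1}n_j. \tag{7}$$

**Initialization.** Since $2^L/n_L\ge2$, we have $\omega_L(n_L)=e_L(\Theta)$. Using Fact 9(b), fix a partition of $\Theta$ into at most $N_L$ cells of diameter at most $2\omega_L(n_L)$. This partition does not depend on the prior. Let $U_L$ record the cells of $\theta$ and $\theta'$, so that (7) holds for $k=L$. A point of a cell is within that cell's diameter of any average of its points. Hence

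$$\mathbb E\|\theta-\theta'\|\le\Psi(U_L,0)+4\omega_L(n_L). \tag{8}$$

**Localization.** Let $0\le k<L$, and suppose that $U=U_{k+1}$ and $t_{k+1}$ have been chosen. Put $r=2^k/n_k$ and

$$\Delta_t=\max\big\{d^2_{\rm hel}(\theta_{U,t},\bar\theta_t),\ d^2_{\rm hel}(\theta'_{U,t},\bar\theta_t)\big\}.$$

Lemma 11 and (7) give $\sum_{t<n}\mathbb E\Delta_t\le80\cdot2^k$.

If $n_k\ge1$, consider the $\lfloor n_k\rfloor\ge n_k/2$ consecutive times starting at $t_{k+1}$. They are all less than $n$, and one of them satisfies $\mathbb E\Delta_t\le160r$. Call it $t_k$. If $n_k<1$, take $t_k=t_{k+1}$. The same inequality then holds because $\Delta_t\le2$ and $r>1$.

Write $t=t_k$, and define $\Lambda=1+\lfloor\Delta_t/r\rfloor$. This variable takes finitely many positive integer values, and $\mathbb E\Lambda\le161$. By Lemma 10, both of the points

$$a=\bar\theta_t+\frac{\theta_{U,t}-\bar\theta_t}\Lambda,\qquad a'=\bar\theta_t+\frac{\theta'_{U,t}-\bar\theta_t}\Lambda$$

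belong to $\Theta(\bar\theta_t,r)$.

**Compression when $k\ge1$.** For fixed $Z_{1:t}$, the points $a$ and $a'$ range over a finite subset of $\Theta(\bar\theta_t,r)$ as $U$ varies. By (1), we can give these points labels in $\{1,\dots,N_k\}$ so that points with equal labels are within $\omega_k(n_k)$ of each other. There are finitely many labelings, and choosing the first valid one is measurable in $Z_{1:t}$.

Let $J$ and $J'$ be the labels of $a$ and $a'$, and set $U_k=(\Lambda,J,J')$. A positive integer variable with mean $m$ has entropy at most $1+\log m$. Thus

$$\mathrm{Ent}(U_k)\le1+\log161+2^{k+1}\log2\le5\cdot2^k,$$

which verifies (7).

The variable $U_k$ is a function of $(U,Z_{1:t})$, so $\theta_{U_k,t}=\mathbb E[\theta_{U,t}\mid U_k,Z_{1:t}]$. Given $(U_k,Z_{1:t})$, the point $\theta_{U,t}=\bar\theta_t+\Lambda(a-\bar\theta_t)$ lies in a set of diameter at most $\Lambda\omega_k(n_k)$. It follows that

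$$\|\theta_{U,t}-\theta_{U_k,t}\|\le\Lambda\,\omega_k(n_k),$$

and likewise for $\theta'$. Together with (6), this gives

$$\Psi(U_{k+1},t_{k+1})\le\Psi(U_{k+1},t_k)\le\Psi(U_k,t_k)+322\,\omega_k(n_k). \tag{9}$$

**The last step.** When $k=0$, the set $\Theta(\bar\theta_t,r)$ has diameter at most $\omega_0(n_0)$. Therefore

$$\Psi(U_1,t_1)\le\Psi(U_1,t_0)=\mathbb E\big[\Lambda\|a-a'\|\big]\le161\,\omega_0(n_0). \tag{10}$$

Combining (8), (9) and (10) yields $\mathbb E\|\theta-\theta'\|\le322\sum_{k=0}^L\omega_k(n_k)$.

**From Bayes risk to minimax risk.** Let $\mathcal A\subseteq\Theta$ contain one point from each cell of the initial partition. Rounding $\theta'$ to the representative of its cell defines a randomized rule with values in $\mathcal A$. Its Bayes risk is at most $R:=324\sum_k\omega_k(n_k)$.

The randomized rules with values in the finite set $\mathcal A$ form a convex, weak-$*$ compact subset of $L^\infty(\mu^n)^{\mathcal A}$. For each $\theta$, the risk is affine and weak-$*$ continuous in the rule. For any finite $F\subseteq\Theta$, the minimax theorem thus gives a rule with risk at most $R$ throughout $F$. By the finite intersection property, some rule has risk at most $R$ throughout $\Theta$.

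Replace the output of this rule by its conditional mean given the data. The result is nonrandomized, lies in $\Theta$, and has no larger risk. ■

### A.4. Proof of Corollary 3

Take $n_k=\gamma_kn$ for positive weights $\gamma_k$ that sum to one. Lemma 10 bounds $\omega_k(n_k)$ by $\omega_k(n)/\gamma_k$ in general, and by $\sqrt{B/\gamma_k}\,\omega_k(n)$ under (R). Choose $\gamma_k$ proportional to $\omega_k(n)^{1/2}$ in the first case and to $\omega_k(n)^{2/3}$ in the second.

These weights are positive unless $\Theta$ has diameter zero, since otherwise some local model at each radius contains a segment of positive length. The case of diameter zero is trivial. Theorem 2 now gives the two upper bounds, and the displayed inequalities follow from Theorem 1 and $L+1\le C\log(en)$. ■

## Appendix B. Deferred proofs for calibration

Here $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$. The squared Hellinger distance between Bernoulli distributions with means $a$ and $b$ is

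$$(a-b)^2\Big[(\sqrt a+\sqrt b)^{-2}+(\sqrt{1-a}+\sqrt{1-b})^{-2}\Big].$$

It follows that

$$\|\eta-\eta'\|_2^2\le d^2_{\rm hel}(\eta,\eta')\le\frac{\|\eta-\eta'\|_2^2}{2\kappa}. \tag{11}$$

The first inequality always holds. The second holds for functions with values in $[\kappa,1-\kappa]$.

### B.1. Proof of Corollary 5

**Part (i).** Condition (E) holds with $B=2$, using the law under which $X\sim Q$ and $Y$ is an independent fair coin. Apply Corollary 3.

**Part (ii).** Put $m=n/(L+1)$. Suppose that $\omega_k(m)>2\epsilon$ for some $k$. Fact 9(a) and (11) give an $\epsilon$-separated set $F$ with $\log|F|\ge2^k\log2$ and squared $L^2$ diameter at most $4\cdot2^k/m$. Then $\mathsf N(\epsilon)\ge m(\log2)/4>m/6$, contrary to the hypothesis. So $\omega_k(m)\le2\epsilon$ for all $k$, and we apply Theorem 2 with $n_k=m$.

**Part (iii).** We have $D_{\rm kl}(P_\eta\|P_{\eta'})\le2\|\eta-\eta'\|_2^2/\kappa$. The hypothesis therefore gives an $\epsilon$-separated set $F$ on which all pairwise divergences are at most $\log|F|/(10n)$. If $|F|\ge3$, then (5) gives

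$$\mathfrak M_n\ge\frac\epsilon2\Big(\frac9{10}-\frac{\log2}{\log3}\Big)\ge\frac\epsilon8.$$

If $|F|=2$, use (4) and Pinsker's inequality. ■

### B.2. Proof of Theorem 6

**The risk of (2).** Let $g\in\mathcal G$ be the true correction, and let $T$ be the value of (2) at $g$. Since $|Y-f(X)|\le1$, symmetrization and the contraction principle give $\mathbb ET\le2\mathfrak R_n(\mathcal V)$.

If the optimization error is $\zeta$, then $\|\hat g-g\|_{\mathcal V}\le2T+\zeta$. Since $(\hat g-g)/2\in\mathcal G$, we also have $\|\hat g-g\|_{\mathcal W}\le\|\hat g-g\|_{\mathcal V}+2b(\mathcal V)$. This proves the risk bound. Any $\zeta>0$ can be attained measurably by searching a countable $\|\cdot\|_{\mathcal V}$-dense subset of $\mathcal G$, so $\mathfrak M_n\le4\Gamma_n$.

**Constructing the surrogates.** Define

$$r_k=\sqrt{2^k/n},\qquad\mathcal G_k=\{g\in\mathcal G:\|g\|_2\le r_k\},\qquad s_k=2\sum_{j=0}^ke_j(\mathcal G_j).$$

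Every $g\in\mathcal G$ satisfies $|g|\le1$, so $\mathcal G_L=\mathcal G$. We construct finite classes $\mathcal V_0\subseteq\dots\subseteq\mathcal V_L$ such that

$$g\in\mathcal G_k\ \text{ and }\ \|g\|_{\mathcal V_k}<1\quad\Longrightarrow\quad\|g\|_{\mathcal W}\le s_k. \tag{12}$$

Since $0\in\mathcal G_0$, this holds for $\mathcal V_0=\{0\}$.

Given $\mathcal V_k$, use Fact 9(b) to cover $\mathcal G_{k+1}$ by at most $N_{k+1}$ convex subsets of diameter at most $s_{k+1}-s_k$. Call such a cell $A$ *far* if all of its elements have $\|g\|_{\mathcal W}>s_k$. For a far cell, (12) shows that the convex set $A'=\{g\in A:\|g\|_{\mathcal V_k}<1\}$ contains no point with $\|g\|_2\le r_k$.

If $A'$ is nonempty, let $u$ be the element of least norm in its $L^2$ closure. Then $|u|\le1$, $\|u\|_2\ge r_k$, and $\langle u,g\rangle\ge\|u\|_2^2$ for all $g\in A'$. The function $v_A=u/\|u\|_2^2$ therefore satisfies

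$$\langle v_A,g\rangle\ge1\ \text{ on }A',\qquad\|v_A\|_2^2\le r_k^{-2},\qquad\|v_A\|_\infty\le r_k^{-2}. \tag{13}$$

Form $\mathcal V_{k+1}$ by adding all of these functions to $\mathcal V_k$. An element $g\in\mathcal G_{k+1}$ with $\|g\|_{\mathcal V_{k+1}}<1$ cannot lie in a far cell. Its cell thus contains a point of seminorm at most $s_k$, so $\|g\|_{\mathcal W}\le s_{k+1}$. This proves (12) for $k+1$.

**Their bias.** For $g\in\mathcal G$, apply (12) with $k=L$ to $g/(1+\|g\|_{\mathcal V_L})$. This gives $\|g\|_{\mathcal W}\le s_L(1+\|g\|_{\mathcal V_L})$. Hence the class $\mathcal V=s_L\mathcal V_L$ has $b(\mathcal V)\le s_L$.

**Their Rademacher complexity.** By (13) and Bernstein's inequality, each function $v$ added to $\mathcal V_k$ satisfies, for $x\ge6$,

$$\mathbb P\Big(\Big|\frac1n\sum_i\sigma_iv(X_i)\Big|>x\Big)\le2\exp\Big(-\frac{2^kx^2}{2+2x/3}\Big)\le2e^{-2^kx}.$$

At most $N_{k+1}=4^{2^k}$ functions are added at that step. The maximum over $\mathcal V_L$ therefore exceeds $x$ with probability at most $2\sum_{k\ge0}(4e^{-x})^{2^k}\le9e^{-x}$. Integrating gives $\mathfrak R_n(\mathcal V_L)\le7$, and so $\Gamma_n\le8s_L$.

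**Conclusion.** By (11), $f+\sqrt{2\kappa}\,\mathcal G_k\subseteq\Theta(f,2^k/n)$. Thus $e_k(\mathcal G_k)\le\omega_k(n)/\sqrt{2\kappa}$, which proves the middle inequality of the theorem. The last inequality follows from Theorem 1, since (R) holds with $B=1/\kappa$. ■

### B.3. Proof of Proposition 7

Constants in this proof depend on $D$. Put

$$\beta=\frac{D-1}2,\qquad\delta_1=n^{-2/(D+5)},\qquad\delta_2=n^{-2/(D+2)},\qquad h(\delta)=(n\delta^\beta)^{-1/3}.$$

Then $h(\delta_1)=\delta_1$, $h(\delta_2)=\sqrt{\delta_2}$, and $n^{-a}=\max\{n^{-1/2},\delta_1^2,\delta_2^{3/2}\}$.

**Upper bound.** The nonempty closed convex subsets of the cube have Hausdorff $\delta$-nets of log-cardinality $O(\delta^{-\beta})$ (Bronshtein, 1976). Chaining along these nets writes each indicator as $\sum_\delta u_\delta$, over dyadic $\delta\in[1/n,1]$, plus a remainder of $L^1$ norm $O(1/n)$. The increment $u_\delta$ ranges over $\exp(O(\delta^{-\beta}))$ functions bounded by one.

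For every cube $I$ of side $h\gtrsim\delta$, we have $\int_I|u_\delta|\lesssim\delta h^{D-1}$. To see this, let $K$ and $K'$ be convex sets within Hausdorff distance $3\delta$, and let $K''$ be the part of $K'$ within $3\delta$ of $I$. Then $(K\setminus K')\cap I$ lies in the outer $3\delta$-shell of the convex set $K''$, and Steiner's formula bounds the volume of that shell. In particular, $\|u_\delta\|_1\lesssim\delta$.

Let $\Pi_h$ average over a grid of cubes whose side is within a factor two of $h$. For a $1$-Lipschitz function $g$,

$$|\langle u_\delta-\Pi_hu_\delta,g\rangle|=|\langle u_\delta,g-\Pi_hg\rangle|\lesssim\delta h.$$

We replace each $u_\delta$ by a surrogate $v_\delta$ and let $\mathcal V$ consist of the sums $\sum_\delta v_\delta$. Both the biases and the Rademacher complexities add over scales. We bound the latter by Bernstein's maximal inequality.

- For $\delta\ge\delta_1$, take $v_\delta=u_\delta$. There is no bias, and the complexity is $O(\sqrt{\delta^{1-\beta}/n}+\delta^{-\beta}/n)=O(\sqrt{\delta^{1-\beta}/n})$.
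- For $\delta_2\le\delta<\delta_1$, take $v_\delta=\Pi_hu_\delta$ with $h=h(\delta)\ge\delta$. Then $\|v_\delta\|_\infty\lesssim\delta/h$ and $\|v_\delta\|_2^2\lesssim\delta^2/h$. Since $\delta^{-\beta}/n=h^3$, the bias and the complexity are both $O(\delta h(\delta))$.
- For $\delta<\delta_2$, take $v_\delta=\Pi_hu_\delta$ with $h=\sqrt{\delta_2}$. The complexity is at most $O(\delta)$ times $\mathbb E\max_I|(nh^D)^{-1}\sum_i\sigma_i\mathbf 1_I(X_i)|$, where $I$ ranges over the grid. Since $nh^D=h^{-2}$, the total cost is $O(\delta h\log n)$.

In each of the first two ranges the bound is a power of $\delta$, so it is largest at an endpoint, where it is $O(n^{-a})$. The third range contributes a geometric sum. Hence $\Gamma_n\lesssim n^{-a}\log n$, and Theorem 6 applies.

**Lower bound.** Two constant functions give $\mathfrak M_n\gtrsim n^{-1/2}$. Now let $\delta\in\{\delta_1,\delta_2\}$ and $h=h(\delta)$, so that $\delta\le h\le\sqrt\delta$.

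In the ball of radius $1/4$ at the center of the cube, choose $M\asymp\delta^{-\beta}$ caps $K_j$ of depth $\delta$ whose $h$-neighborhoods are disjoint. Each cap has volume of order $\delta^{1+\beta}$, and each neighborhood has volume $O(h\delta^\beta)$. For $z\in\{0,1\}^M$ and a small constant $\gamma>0$, define

$$\eta_z=\tfrac12+\gamma\sum_jz_j\big(h-\mathrm{dist}(\cdot,K_j)\big)_+\in\mathcal H.$$

The ball remains convex after any collection of these caps is removed. Compare the witness that removes the caps with $z_j>z_j'$ and the witness that removes those with $z_j<z_j'$. This gives $\|\eta_z-\eta_{z'}\|_{\mathcal W}\gtrsim\gamma h\delta^{1+\beta}\|z-z'\|_1$.

The Varshamov–Gilbert bound now gives a family with log-cardinality of order $M$ and separation at least of order $\gamma h\delta$. Its squared $L^2$ diameter is $O(M\gamma^2h^3\delta^\beta)=O(M\gamma^2/n)$. For small enough $\gamma$, Corollary 5(iii) yields $\mathfrak M_n\gtrsim\delta h(\delta)$. The two choices of $\delta$ give $\delta_1^2$ and $\delta_2^{3/2}$. ■

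### B.4. Proof of Proposition 4

Both examples are binary regression models with $\eta\in[\frac14,\frac34]$, so (R) holds with $B=3$.

**Part (i).** Let $J$ be the largest integer with $J4^J\le n$, so that $J\asymp\log n$. Let $\mathcal X$ consist of blocks $\mathcal X_1,\dots,\mathcal X_J$, where $\mathcal X_j$ has $4^j$ points, each of mass $1/(J4^j)$. Let $\mathcal H$ contain all functions with values in $[\frac14,\frac34]$, and let $\mathcal W$ contain all $w$ with $|w|\le2^{-j}$ on $\mathcal X_j$ for every $j$. Then

$$\|g\|_{\mathcal W}=\sum_j2^{-j}\|g\mathbf 1_{\mathcal X_j}\|_1\le J^{-1/2}\sum_j2^{-j}\|g\mathbf 1_{\mathcal X_j}\|_2.$$

Consider the prior $\eta(x)=\frac12\pm\frac18(nQ(x))^{-1/2}$ with independent fair signs. By (11), flipping one sign changes the law of the sample by less than $1/2$ in total variation. Assouad's lemma gives

$$\mathfrak M_n\ge c\sum_j2^{-j}J^{-1}\sqrt{J4^j/n}=c\sqrt{J/n}.$$

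To bound $\omega_k(n)$, it suffices by (11) to cover an $L^2$ ball of radius $r=\sqrt{2^k/n}$. Put $i=\max\{0,\lfloor k/2\rfloor-1\}$. On each block $j\le i$, cover the $4^j$-dimensional ball of radius $r$ by at most $(3\cdot4^{i-j})^{4^j}$ balls of radius $4^{j-i}r$. Use a single ball on each remaining block.

If $i=0$, the product cover has one cell. Otherwise, the base-two logarithm of its size is at most $\sum_{j\le i}4^j(2+2(i-j))\le4^{i+1}\le2^k$. Each cell has radius at most

$$rJ^{-1/2}\Big(\sum_{j\le i}2^{-j}4^{j-i}+\sum_{j>i}2^{-j}\Big)\le3\cdot2^{-i}rJ^{-1/2}\le\frac C{\sqrt{Jn}}.$$

Hence $\mathfrak M_n\ge cJ\omega_n^\star$.

**Part (ii).** Let $Q$ be uniform on $4n^2$ points, fix one point $x_0$, and use the seminorm $|g(x_0)|$. The model consists of the constant $\frac12$ and all functions with values in $\{\frac14,\frac34\}$ that equal $\frac34$ at $x_0$.

Each of these two parts has diameter zero, so $\omega_k(n)=0$ for $k\ge1$. By (11), the squared Hellinger distance between the parts is at least $1/16>4/n$. Therefore $\omega_0(n)=0$ as well.

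Put the uniform prior on the second part. With probability at least $3/4$, the sample contains neither $x_0$ nor a repeated covariate. On this event the labels are independent fair coins, just as they are under $\eta\equiv\frac12$. Le Cam's bound for mixtures gives $\mathfrak M_n\ge\frac12\cdot\frac14\cdot\frac34=\frac3{32}$. ■

## Appendix C. Deferred proof for conformal prediction

Here $\|\cdot\|_2$ refers to $L^2(\nu)$. Since $|w|\le1$, the Cauchy–Schwarz inequality gives

$$\|u[A]-u[A']\|_{\mathcal W}\le\|u\|_2\sqrt{\nu(A\triangle A')}. \tag{14}$$

Conditional densities are at least $1/2$, and two conditional distribution functions differ by at most $\frac12\int|p-p'|\,ds$. Therefore

$$\nu(A_p\triangle A_{p'})=\mathbb E_Q|q_p-q_{p'}|\le\|p-p'\|_2. \tag{15}$$

**Proof of Theorem 8(i).** Compute $p_0=\tilde p$ from the first $n$ observations. Apply the estimator of Corollary 3 for the model $(\mathcal P_{p_0},\|\cdot\|_{p_0})$, which satisfies (R) with $B=3$, to the other $n$ observations. This gives $\hat p\in\mathcal P_{p_0}$. Output $\hat A=A_{\hat p}$.

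Suppose that the pilot succeeds, so that $p\in\mathcal P_{p_0}$. Then $\|p-\hat p\|_2\le2\rho$. By (15), $\nu(\hat A\triangle A_p)\le2\rho$ and $\nu(\hat A\triangle A_{p_0})\le\rho$. Since $\hat p[\hat A]=1-\alpha$, inequality (14) gives

$$D_{\mathcal W}(\hat A;p)=\|(p-\hat p)[\hat A]\|_{\mathcal W}\le\|p-\hat p\|_{p_0}+2\rho^{3/2}.$$

Given the pilot, the first term on the right has expectation at most $c_1(\log en)^{3/2}\bar\omega_n$. The pilot fails with probability at most $1/n$, and both losses are always at most one. ■

**Proof of Theorem 8(ii).** Fix $p_0\in\mathcal P$. From a procedure $\hat A$, define

$$\hat p=p_0-\frac{p_0[\hat A]-(1-\alpha)}{1-\alpha}\,p_0.$$

This estimator need not be a density. Since $p_0[A_{p_0}]=1-\alpha$, every $p$ satisfies

$$(p-\hat p)[A_{p_0}]=\big(p[\hat A]-(1-\alpha)\big)+(p-p_0)[A_{p_0}]-(p-p_0)[\hat A].$$

For $p\in\mathcal P_{p_0}$, inequalities (14) and (15) and Jensen's inequality now give

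$$\mathbb E_p\|p-\hat p\|_{p_0}\le\mathbb E_pD_{\mathcal W}(\hat A;p)+\rho\sqrt{\tau+\rho}.$$

Apply Theorem 1 with $2n$ observations, and note that $\omega_k(2n)\ge\omega_k(n)/2$ by Lemma 10. The supremum of the left side over $\mathcal P_{p_0}$ is therefore at least $c_2$ times the quantity $\omega_n^\star$ for that model. Taking the supremum over $p_0$ completes the proof. ■
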